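# A short proof of efficient density estimation for sums of two squared observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schick and Wefelmeyer proved that a local U-statistic is efficient, at the rate $\sqrt{n/\log n}$, for the density of $X_1^2+X_2^2$ at a point $z>0$. The observations are independent with a common density of bounded variation, and the density of $|X_1|$ has positive limits at $0$ from the right and at $\sqrt z$ from the left. Their argument imports a stochastic expansion of the estimator from an earlier paper. We give a short proof of the theorem, including the expansion. The estimator is linearized in $L_1$, using an influence function that has infinite variance but does not depend on the bandwidth. One translation inequality then controls both the bias and the smoothing in the linear term. The proof covers bounded kernels supported in $[-1,1]$ and bandwidths $b$ with $1/\log n\ll nb\ll\log n$.

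*Key words:* Convolution theorem, least favorable submodel, local U-statistic, infinite variance

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent with common density $f$, and fix $z>0$. The densities of $|X|$ and $X^2$ vanish on $(-\infty,0]$ and are given for $y>0$ by

$$h(y)=f(y)+f(-y),\qquad g(y)=\frac{h(\sqrt y)}{2\sqrt y}.$$

Thus $X_1^2+X_2^2$ has density $p=g*g$. Following Frees (1994), we estimate $p(z)$ by

$$\hat p_b(z)=\binom n2^{-1}\sum_{1\le i<j\le n}k_b(z-X_i^2-X_j^2),\qquad k_b(x)=\frac1b\,k\Big(\frac xb\Big).$$

Throughout, the kernel $k$ is bounded and measurable, vanishes outside $[-1,1]$, and integrates to one.

Under square-integrability conditions, estimators of this kind converge at the rate $\sqrt n$; see Frees (1994), Schick and Wefelmeyer (2004, 2007) and Giné and Mason (2007). Here the natural influence function is $2(g(z-X^2)-p(z))$, and its variance is infinite when $h(0+)$ and $g(z-)$ are positive. Schick and Wefelmeyer (2009a, 2009b) showed that this costs a factor $\sqrt{\log n}$. Later, Schick and Wefelmeyer (2012) proved that the estimator is nevertheless efficient.

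Let $\mathscr F$ be the class of densities $f$ of bounded variation with $h(0+)>0$ and $g(z-)>0$. For continuously differentiable $k$ and $b\sim\sqrt{\log n}/n$, the following is their efficiency theorem. Its terms are defined in Section 2.

**Theorem 1.** *Let $f\in\mathscr F$, and let the bandwidth satisfy*

$$\frac{nb}{\log n}\to0,\qquad nb\log n\to\infty. \tag{1.1}$$

*The local submodel (2.7) of $\mathscr F$, which includes that of Schick and Wefelmeyer (2012) as a special case, is locally asymptotically normal and least favorable for $p(z)$ at $f$. Along it, $\hat p_b(z)$ is regular and efficient, with rate $\sqrt{n/\log n}$ and limit $N(0,h^2(0+)g(z-))$.*

The main difficulty is the stochastic expansion of $\hat p_b(z)$, which the 2012 paper quotes from Schick and Wefelmeyer (2009b). We derive it from the bound

$$E\,|g(z-X^2+s)-g(z-X^2)|=O(\sqrt{|s|}),$$

which follows in a few lines from monotonicity and the beta integral. This bound removes the kernel from the linear term and disposes of the bias in the same step. We therefore need no smoothness result for $p$, no variance asymptotics for the smoothed function $k_b*g$, and no derivative of $k$. A single logarithmic integral, (2.6), serves for all the remaining steps. The only limit theorems we quote are Lindeberg's theorem, Le Cam's third lemma and the convolution theorem.

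Several ingredients are borrowed. The truncated score, the logarithmic integral and the verification of local asymptotic normality follow Schick and Wefelmeyer (2012). The decomposition of Hoeffding (1948) and $L_1$ moduli of continuity are standard tools in the work cited above, and the truncation is the classical one for the domain of attraction of the normal law (Feller, 1971). Other bandwidths are already considered in Schick and Wefelmeyer (2009b), and we claim no priority for the range (1.1). We know the expansion of that paper as quoted in the 2012 paper, and have not been able to compare its proof with ours line by line. The contribution here is the first-moment argument leading to Theorem 3 and the short route it gives to Theorem 1.

## 2. Result

We first fix the terminology; see Bickel et al. (1998, Section 3.3). Write $P_{n,f}$ for the law of the sample, and put

$$\phi(f)=p(z),\qquad a_n=\sqrt{n/\log n},\qquad c_n=1/\sqrt{n\log n}.$$

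Expectations and $o_P$ terms refer to a fixed $f\in\mathscr F$. A local submodel $f_{n,t}$, $t\in\mathbb R$, with $f_{n,0}=f$ is *locally asymptotically normal* if, for some $\sigma>0$ and every $t$,

$$\log\frac{dP_{n,f_{n,t}}}{dP_{n,f}}=tS_n-\frac12t^2\sigma^2+o_P(1),\qquad S_n\xrightarrow{d}N(0,\sigma^2). \tag{2.1}$$

The functional $\phi$ is *differentiable* along the submodel if, for some $\gamma\ne0$ and every $t$,

$$a_n\big(\phi(f_{n,t})-\phi(f)\big)\to t\gamma. \tag{2.2}$$

An estimator $\hat\phi_n$ is *regular* if $a_n(\hat\phi_n-\phi(f_{n,t}))$ has a limit law under $P_{n,f_{n,t}}$ that is the same for all $t$. Given (2.1) and (2.2), the convolution theorem states that this law is the convolution of $N(0,\gamma^2/\sigma^2)$ with some probability measure. If the law is $N(0,\gamma^2/\sigma^2)$ itself, the estimator is *efficient* and the submodel is *least favorable*.

By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), (2.1) implies that $P_{n,f_{n,t}}$ is contiguous to $P_{n,f}$ and that $S_n\xrightarrow{d}N(t\sigma^2,\sigma^2)$ under $P_{n,f_{n,t}}$. Together with (2.2), this shows that $\hat\phi_n$ is regular and efficient whenever

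$$a_n\big(\hat\phi_n-\phi(f)\big)=\frac{\gamma}{\sigma^2}S_n+o_P(1). \tag{2.3}$$

We shall establish (2.1)–(2.3) with

$$\sigma^2=\tfrac14h^2(0+)g(z-),\qquad \gamma=2\sigma^2.$$

We begin with some elementary bounds. Let $w(u)=u^{-1/2}$ for $u>0$ and $w(u)=0$ otherwise. The beta integral gives $w*w(y)=\pi$ for all $y>0$. Since $h$ has bounded variation, it is a difference of two bounded, nonnegative, nonincreasing functions on $(0,\infty)$. Hence, for some constant $M>0$,

$$g=M(G_1-G_2),\qquad 0\le G_i\le w,\qquad G_i\text{ nonincreasing on }(0,\infty). \tag{2.4}$$

In particular, $g\le Mw$ and $p\le\pi M^2$. Define

$$\xi(x)=g(z-x^2),\qquad \xi_r(x)=\xi(x)\mathbf 1[z-x^2>r].$$

The variable $z-X^2$ has density $u\mapsto g(z-u)$. Thus $E\xi(X)=p(z)$ and, as $r\downarrow0$,

$$E[\xi(X)-\xi_r(X)]=\int_0^r g(u)g(z-u)\,du=O(\sqrt r), \tag{2.5}$$

$$v(r):=E\xi_r^2(X)=\int_r^z g^2(u)g(z-u)\,du=(\sigma^2+o(1))\log(1/r). \tag{2.6}$$

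The last equality holds because $ug^2(u)g(z-u)\to\sigma^2$ as $u\downarrow0$, while the integral over $(\delta,z)$ is at most $M^2/\delta$.

To construct the submodel, take any $r_n\ge1/n$ with $\log(1/r_n)/\log n\to1$, for instance $r_n=1/n$. Put

$$\mu_n=E\xi_{r_n}(X),\qquad \chi_n=\xi_{r_n}-\mu_n,\qquad \varepsilon_n=c_n\sup_x|\chi_n(x)|.$$

Then $0\le\mu_n\le p(z)$ and $\varepsilon_n\le c_n(M\sqrt n+p(z))\to0$. Set

$$f_{n,t}=f\,(1+tc_n\chi_n)\quad\text{if }|t|\varepsilon_n\le\tfrac12,\qquad f_{n,t}=f\quad\text{otherwise}. \tag{2.7}$$

The function $\chi_n$ is centered. It has bounded variation, because $g\mathbf 1_{(r_n,z]}$ does and $z-x^2$ is monotone on each half-line. Since also $f_{n,t}\ge f/2$, we have $f_{n,t}\in\mathscr F$. For each fixed $t$, the first case of (2.7) applies for all large $n$, and we consider only such $n$. With $r_n=(\log n)^{3/2}/n$, the density $f_{n,t}$ then eventually coincides with that of Schick and Wefelmeyer (2012).

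Each of $E[\chi_n^2(X)]$, $E[\xi(X)\chi_n(X)]$ and $E[\xi(X)|\chi_n(X)|]$ differs from $v(r_n)$ by at most $p^2(z)$. By (2.6), all three are asymptotic to $\sigma^2\log n$.

For the likelihood expansion, let $Z_{nj}=c_n\chi_n(X_j)$ and $S_n=\sum_{j=1}^nZ_{nj}$. The $Z_{nj}$ are independent, centered and bounded by $\varepsilon_n$, and $nEZ_{n1}^2\to\sigma^2$. Lindeberg's theorem gives $S_n\xrightarrow{d}N(0,\sigma^2)$. The sum $\sum_jZ_{nj}^2$ has variance at most $\varepsilon_n^2nEZ_{n1}^2\to0$, so it tends to $\sigma^2$ in probability. Taylor's formula yields

$$\Big|\sum_{j=1}^n\log(1+tZ_{nj})-tS_n+\frac{t^2}2\sum_{j=1}^nZ_{nj}^2\Big|\le|t|^3\varepsilon_n\sum_{j=1}^nZ_{nj}^2=o_P(1),$$

which proves (2.1).

For differentiability, note that $\chi_n$ is even, so that

$$\phi(f_{n,t})=\int_0^z g(y)g(z-y)\big(1+tc_n\chi_n(\sqrt y)\big)\big(1+tc_n\chi_n(\sqrt{z-y})\big)\,dy.$$

The two terms linear in $t$ are equal by symmetry. In the quadratic term, bound one factor $c_n|\chi_n|$ by $\varepsilon_n$. This gives

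$$\big|\phi(f_{n,t})-\phi(f)-2tc_nE[\xi(X)\chi_n(X)]\big|\le t^2\varepsilon_nc_nE[\xi(X)|\chi_n(X)|].$$

Multiplying by $a_n$ and using $a_nc_n=1/\log n$, we obtain (2.2). We have proved the following.

**Theorem 2.** *For $f\in\mathscr F$, the submodel (2.7) satisfies (2.1) and (2.2) with $S_n=c_n\sum_{j=1}^n\chi_n(X_j)$, $\sigma^2=\frac14h^2(0+)g(z-)$ and $\gamma=2\sigma^2$.*

We turn to the estimator. The key is the following translation inequality. *If $0\le G\le w$ and $G$ is nonincreasing on $(0,\infty)$, then*

$$\int|G(u)-G(u+s)|\,w(y-u)\,du\le6\sqrt{s/y},\qquad s,y>0. \tag{2.8}$$

Indeed, $G(u)-G(u+s)$ is nonnegative for $u>0$ and equals $-G(u+s)$ for $u\le0$. After a change of variable, the left side of (2.8) is therefore

$$\int G(u)\big[w(y-u)-w(y+s-u)\big]\,du+2\int_{-s}^0G(u+s)w(y-u)\,du.$$

The second term is at most $2y^{-1/2}\int_0^sw(u)\,du=4\sqrt{s/y}$. In the first term, the bracket is nonnegative for $u<y$ and nonpositive for $u\ge y$. That term is thus at most

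$$\int_0^yw(u)\big[w(y-u)-w(y+s-u)\big]\,du=\int_y^{y+s}w(u)w(y+s-u)\,du\le2\sqrt{s/y},$$

where the equality uses $w*w(y)=w*w(y+s)$. This proves (2.8).

Apply (2.8) to $G_1$ and $G_2$ from (2.4). For a positive shift take $y=z$. For a negative shift $s$, substitute $u\mapsto u+|s|$ and take $y=z-|s|$. Since $g(z-u)\le Mw(z-u)$, we get, for $|s|\le z/2$,

$$E|g(z-X^2+s)-g(z-X^2)|=\int|g(u+s)-g(u)|\,g(z-u)\,du\le12M^2\sqrt{2|s|/z}. \tag{2.9}$$

Now write $K_{ij}=k_b(z-X_i^2-X_j^2)$, $i\neq j$, and

$$\eta(x)=E[K_{12}\mid X_1=x]=\int g(z-x^2-bs)k(s)\,ds.$$

Integrating (2.9) against $|k|$ shows that, for $b\le z/2$,

$$E|\eta(X)-\xi(X)|\le12M^2\|k\|_1\sqrt{2b/z}. \tag{2.10}$$

The variables $D_{ij}=K_{ij}-\eta(X_i)-\eta(X_j)+E\eta(X)$, $i<j$, have conditional mean zero given $X_i$ and given $X_j$. They are therefore uncorrelated, and

$$ED_{12}^2\le EK_{12}^2=k_b^2*p(z)\le\pi M^2\|k\|_2^2/b.$$

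Their average $\bar D$ over the $\binom n2\ge n^2/4$ pairs thus satisfies

$$E|\bar D|\le\frac{2\sqrt\pi M\|k\|_2}{n\sqrt b}.$$

By the definition of $D_{ij}$ and the identity $E\xi(X)=p(z)$,

$$\hat p_b(z)-p(z)-\frac2n\sum_{j=1}^n\big(\xi(X_j)-p(z)\big)=\frac2n\sum_{j=1}^n(\eta-\xi)(X_j)-E[(\eta-\xi)(X)]+\bar D.$$

The right side has mean absolute value at most $3E|\eta(X)-\xi(X)|+E|\bar D|$. With (2.10), we arrive at a finite-sample bound, whose derivation used no property of $f$ beyond (2.4).

**Theorem 3.** *Suppose $h$ has bounded variation. There is a constant $C$, depending only on $M$, $k$ and $z$, such that for all $n\ge2$ and $0<b\le z/2$,*

$$E\Big|\hat p_b(z)-p(z)-\frac2n\sum_{j=1}^n\big(g(z-X_j^2)-p(z)\big)\Big|\le C\Big(\sqrt b+\frac1{n\sqrt b}\Big).$$

Condition (1.1) says exactly that this bound is $o(1/a_n)$. Since $a_n/n=c_n$, it follows that

$$a_n\big(\hat p_b(z)-p(z)\big)=2c_n\sum_{j=1}^n\big(\xi(X_j)-p(z)\big)+o_P(1).$$

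It remains to replace $\xi-p(z)$ by $\chi_n$. Their difference is the centered version of

$$(\xi-\xi_{1/n})+(\xi_{1/n}-\xi_{r_n}).$$

By (2.5), the first part contributes to $c_n\sum_j(\xi(X_j)-p(z))-S_n$ a term with mean absolute value

$$O(nc_nn^{-1/2})=O\big((\log n)^{-1/2}\big).$$

By (2.6), the second part contributes a centered term with variance at most

$$nc_n^2E\big[(\xi_{1/n}-\xi_{r_n})^2(X)\big]=\frac{v(1/n)-v(r_n)}{\log n}\to0.$$

Both contributions are $o_P(1)$, and the expansion follows.

**Theorem 4.** *Let $f\in\mathscr F$, let $b$ satisfy (1.1), and let $\chi_n$ be as in (2.7). Then*

$$\sqrt{\frac n{\log n}}\,\big(\hat p_b(z)-p(z)\big)=\frac2{\sqrt{n\log n}}\sum_{j=1}^n\chi_n(X_j)+o_P(1).$$

Since $\gamma/\sigma^2=2$, this is (2.3). In view of Theorem 2, the estimator $\hat p_b(z)$ is regular and efficient, its limit variance is $\gamma^2/\sigma^2=h^2(0+)g(z-)$, and the submodel (2.7) is least favorable. This completes the proof of Theorem 1.

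The rate is optimal along this submodel even among estimators that are not regular. Suppose that $a_n(\hat\phi_n-\phi(f_{n,t}))$ tended to zero in $P_{n,f_{n,t}}$-probability for both $t=0$ and $t=1$. Contiguity would then force $a_n(\phi(f_{n,1})-\phi(f))\to0$, contradicting (2.2).
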